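# Non-Symmetric Joint Diagonalization Can Approximate Generic Symmetric Matrices with Fewer Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ symmetric $m\times m$ matrices can be fitted by a symmetric joint diagonalization model, which has one $m\times r$ mixing matrix, or by a non-symmetric model, which has two. We show that in a wide range of large formats the second model needs fewer sources for almost all data, real or complex. Let $m^{1/3}\ll n\ll m$. Then almost every set needs at least $(1-o(1))\,mn/2$ sources to be approximated arbitrarily well by the symmetric model. In the non-symmetric model, $(139/140+o(1))\,mn/2$ sources suffice for every set. A gap of a constant factor persists for $n=\lfloor m^\gamma\rfloor$ with any fixed $0<\gamma<1$. Hence the border rank version of Comon's conjecture for partially symmetric tensors fails for *generic* tensors. In these formats the generic saving is asymptotically at most one third. Our approximations have diverging terms, and the corresponding question for exact decompositions remains open.

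**Key words:** Non-symmetric joint diagonalization, underdetermined mixtures, border rank, Comon's conjecture, INDSCAL, exterior algebra.

## 1 Introduction

Many methods of blind source separation fit a common diagonal structure to a set of matrices, cf. [1]. In Symmetric Joint Diagonalization (SJD) and in Non-symmetric Joint Diagonalization (NsJD), the respective models are

$$C_i=A\Omega_iA^{\mathsf T}\qquad\text{and}\qquad C_i=A_L\Omega_iA_R^{\mathsf T},\qquad i=1,\dots,n. \tag{1}$$

Here the $\Omega_i$ are diagonal $r\times r$ matrices, and $r$ is the number of sources. Shen and Kleinsteuber [2] characterize the uniqueness of NsJD for invertible $A_L,A_R$, and solve it by a block Jacobi method. If the $C_i$ are symmetric and the solution is essentially unique, it agrees with its transpose up to scaling. The second mixing matrix then brings no advantage.

We ask whether this remains so for typical symmetric data when $r$ exceeds the matrix size $m$. The question goes back to Carroll and Chang [3], who fitted the symmetric model (INDSCAL) with a non-symmetric algorithm (CANDECOMP). Asymmetric solutions can occur, cf. [4], but a comparison of typical ranks for matrices of size two and three found no difference between the models [5].

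In the language of tensors, equality of the two ranks is the partially symmetric version of Comon's conjecture [6]. When arbitrarily good approximation replaces exact decomposition, one obtains its border rank version, cf. [7]. For the exact rank of symmetric tensors, counterexamples are presented by Shitov [8] and Lovitz [9], and gaps of two and three by Li [10]. All of these tensors are specially constructed. Equality is known for general tensors of sufficiently small rank [11] and for large classes of minimal border rank [12]. To our knowledge, no failure has been found for generic tensors.

A count of parameters suggests that there should be none. For $n\ll m$, a non-symmetric source has about twice as many parameters as a symmetric one. The non-symmetric model must also satisfy about twice as many equations, because its skew-symmetric part has to vanish. Both counts give $r\approx mn/2$.

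The main contribution of this work is to show that this prediction is wrong by a constant factor. For every fixed odd $a\ge3$ and $m^{1/a}\ll n\ll m$, *every* set of symmetric matrices is a limit of NsJD models with

$$\Big(1-\frac{(a!)^2}{(2a+1)!}+o(1)\Big)\frac{mn}{2}$$

sources, whereas almost no set is a limit of SJD models of this size. We also prove that almost every set needs at least $(1-o(1))\,mn/3$ non-symmetric sources in these formats.

The idea is to place the sources so that their first-order perturbations never excite a fixed fraction of the skew-symmetric directions. No parameters are then spent on cancelling those directions. We find such a placement in an exterior algebra, and combine it with two known tools. One is the stationarity argument of Ådlandsvik [13], Nenashev [14], and Taveira Blomenhofer and Casarotti [15]. The other is an approximate identity that Strassen [16] used for matrix multiplication.

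## 2 Number of sources in symmetric JD

Throughout, $m\ge2$, $Gl(s)$ is the group of invertible complex $s\times s$ matrices, and $e_i$ is a standard basis vector. The notation $f\ll g$ means $f/g\to0$. We identify $xy^{\mathsf T}$ with $x\otimes y$, and a tuple $C=(C_1,\dots,C_n)$ with $\sum_iC_i\otimes e_i$. Its Frobenius norm is $\|C\|$. The tuples with $C_i=C_i^{\mathsf T}$ form a complex vector space $\mathcal S$ of dimension $nm(m+1)/2$. The two models (1) are the sets

$$\mathcal J_r:=\Big\{\sum_{t=1}^r x_t\otimes x_t\otimes w_t\Big\},\qquad \mathcal N_r:=\Big\{\sum_{t=1}^r x_t\otimes y_t\otimes w_t\Big\}, \tag{2}$$

where $x_t,y_t\in\mathbb C^m$ and $w_t\in\mathbb C^n$. For $\mathbb K\in\{\mathbb R,\mathbb C\}$, we write $\mathcal J_r(\mathbb K)$ and $\mathcal N_r(\mathbb K)$ if all these vectors have entries in $\mathbb K$.

**Definition 1 (Border ranks).** *For $C\in\mathcal S$, the* border rank *$\underline r(C)$ is the least $r$ with $C\in\overline{\mathcal N_r}$. The* symmetric border rank *$\underline r_{\rm sym}(C)$ is the least $r$ with $C\in\overline{\mathcal J_r}$. The bar denotes Euclidean closure.*

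These are the least numbers of sources for which the two least-squares problems have infimum zero. They can also be expressed in the square setting of [2]. For $r\ge m$, pad each $C_i$ with zeros to size $r\times r$. Then $\underline r(C)\le r$ if and only if the padded tuple is a limit of NsJD tuples with $A_L,A_R\in Gl(r)$. For one direction, pad the mixing matrices and perturb them to invertible ones. For the other, take leading blocks. The same holds for SJD.

The sets (2) are images of polynomial maps, so their closures are irreducible algebraic sets. Because of the scaling ambiguities,

$$\dim\overline{\mathcal J_r}\le r(m+n-1),\qquad \dim\overline{\mathcal N_r}\le r(2m+n-2). \tag{3}$$

A property is *generic* if it holds outside the zero set of some non-zero polynomial. It then holds at Lebesgue almost every complex point, and also at almost every real point.

Our first lemma bounds the number of translates of a subspace that are needed to span a representation. It is a form of the stationarity argument of [13–15] that allows reducible representations.

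**Lemma 1.** *Let $G$ be a product of complex general linear groups, with a polynomial representation on a finite-dimensional space $\mathcal K$. Let $\mathcal E\subset\mathcal K$ be a subspace and $\rho\ge1$ an integer. Assume that*

$$\dim\mathcal K/\mathcal F\;\le\;\rho\,\dim(\mathcal E+\mathcal F)/\mathcal F \tag{4}$$

*for every $G$-invariant subspace $\mathcal F\subset\mathcal K$. Then $g_1\mathcal E+\dots+g_k\mathcal E=\mathcal K$ for $k=\rho+\dim\mathcal E$ and generic $(g_1,\dots,g_k)\in G^k$.*

*Proof.* For $g=(g_1,\dots,g_j)$, put $S(g):=g_1\mathcal E+\dots+g_j\mathcal E$. Let $d_j$ be the largest dimension of $S(g)$, which is attained generically, and let $\delta_j:=d_{j+1}-d_j$. Multiplying all entries of a tuple by one group element does not change the dimension. We may thus normalize one of $j+1$ entries to the identity, and obtain

$$\dim\big(\mathcal E\cap S(g)\big)=\dim\mathcal E-\delta_j\qquad\text{for generic }g\in G^j. \tag{5}$$

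In particular, the integers $\delta_j$ are non-increasing and lie between $0$ and $\dim\mathcal E$.

Suppose that $\delta_j=\delta_{j+1}>0$ for some $j\ge\rho$. For generic $(g_1,\dots,g_{j+1})$, inclusion and (5) give

$$\mathcal E\cap S(g_1,\dots,g_j)=\mathcal E\cap S(g_1,\dots,g_{j+1})=\mathcal E\cap S(g_2,\dots,g_{j+1}).$$

We apply this to the successive windows of a generic tuple $(g_1,\dots,g_{2j})$, and find

$$\mathcal E\cap S(g_1,\dots,g_j)=\mathcal E\cap S(g_{j+1},\dots,g_{2j}).$$

Fixing the last $j$ entries of one such tuple shows that $\mathcal E\cap S(g)$ is one and the same subspace $\mathcal E_0$ for generic $g\in G^j$.

Let $\mathcal F$ be the span of all translates $h\mathcal E_0$, $h\in G$. It is invariant, and it is the sum of finitely many of these translates. For each fixed $h$, we have $\mathcal E_0\subset S(h^{-1}g_1,\dots,h^{-1}g_j)$ for generic $g$, and hence $h\mathcal E_0\subset S(g)$. Therefore $\mathcal F\subset S(g)$ for generic $g\in G^j$. It follows that $\mathcal E\cap\mathcal F=\mathcal E_0$, so every translate of $\mathcal E$ has an image of dimension $\delta_j$ in $\mathcal K/\mathcal F$.

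Now take $j+1$ generic translates of $\mathcal E$. The sum of any $j$ of them contains $\mathcal F$, and the remaining one raises its dimension by $\delta_j$. Their images in $\mathcal K/\mathcal F$ thus form a direct sum. Consequently,

$$\dim\mathcal K/\mathcal F\ge(j+1)\delta_j>\rho\,\delta_j,$$

which contradicts (4).

So from $j=\rho$ onwards, the $\delta_j$ decrease strictly until they vanish, and $\delta_k=0$. By (5), $\mathcal E\subset S(g)$ for generic $g\in G^k$. As above, a generic $S(g)$ then contains the span of all translates of $\mathcal E$. This span is invariant and contains $\mathcal E$, so it equals $\mathcal K$ by (4). ∎

For the symmetric model, the count of parameters is essentially correct, cf. [15]. We set

$$\sigma:=\frac{\dim\mathcal S}{m+n-1}=\frac{mn}{2}\cdot\frac{m+1}{m+n-1}. \tag{6}$$

**Lemma 2.** *A generic $C\in\mathcal S$ satisfies $\sigma\le\underline r_{\rm sym}(C)\le\sigma+m+n$. Moreover, if $1\le r\le\sigma$ and the vectors $x_t,w_t$ are generic, then $\sum_{t=1}^rx_t\otimes x_t\otimes w_t$ has symmetric border rank $r$.*

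*Proof.* By (3), $\overline{\mathcal J_r}$ is a proper algebraic subset of $\mathcal S$ for $r<\sigma$. This is the lower bound.

Let $\mathcal E$ be the image of the differential of $(x,w)\mapsto x\otimes x\otimes w$ at $(e_1,e_1)$. It has dimension $m+n-1$. The group $Gl(m)\times Gl(n)$ acts irreducibly on $\mathcal S$, so (4) holds with $\rho=\lceil\sigma\rceil$. By Lemma 1, the parameterization of $\mathcal J_r$ with $r=\lceil\sigma\rceil+m+n-1$ has a surjective differential at some point. Hence $\overline{\mathcal J_r}=\mathcal S$ for this $r$.

Finally, let $1\le r\le\sigma$. If $\overline{\mathcal J_{r-1}}=\overline{\mathcal J_r}$, then this set is stable under adding one more source, and so equals $\mathcal S$. This is impossible, as $r-1<\sigma$. Thus the parameters that are mapped into $\overline{\mathcal J_{r-1}}$ form a proper algebraic subset. ∎

If the number of sources falls short by a constant fraction, the relative residual for random data is bounded below independently of the format.

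**Lemma 3.** *For every $0<c<1$ there is $\eta>0$ with the following property. Let $r\ge1$ and $r(m+n)\le(1-c)\dim\mathcal S$. Draw a symmetric tuple $C$ over $\mathbb K$ whose real coordinates on and above the diagonals are independent and uniform on $[-\frac12,\frac12]$. Then, with probability at least $1-2^{-\dim\mathcal S}$,*

$$\|C-C'\|\ge\eta\,\|C\|\qquad\text{for all }C'\in\mathcal J_r(\mathbb K).$$

*Proof.* In these coordinates, $\mathcal J_r(\mathbb K)$ is the image of a cubic map $\mathbb R^P\to\mathbb R^D$ with $P\le(1-c)D$ and $D\ge\dim\mathcal S$. Divide the cube $[-\frac12,\frac12]^D$ into closed cells of side $1/k$, where $k:=\lceil2500^{1/c}\rceil$.

We use Warren's bound [17] in the form of [18]: $L\ge P$ real polynomials of degree at most $d$ in $P$ variables take at most $(8\mathrm e\,dL/P)^P$ sign patterns in $\{-,0,+\}^L$. Compare each coordinate of the cubic map with the $k-1$ interior grid values. The resulting signs determine a cell that contains the projection of the model point onto the cube. So all these projections are covered by at most

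$$(24\mathrm e\,kD/P)^P\le(24\mathrm e^2)^Dk^P\le178^Dk^P$$

cells, where we used $(D/P)^P\le\mathrm e^D$.

Projection onto the cube does not increase the distance to $C$. Hence, if $C$ is within Euclidean distance $\sqrt D/k$ of a model point, it is within $\frac32\sqrt D/k$ of the center of one of these cells. A ball of that radius has volume at most $(\frac32\sqrt{2\pi\mathrm e}/k)^D\le(7/k)^D$. This event therefore has probability at most $(1250\,k^{-c})^D\le2^{-D}$. Outside it, $\|C-C'\|\ge\sqrt D/k$ for all model points $C'$, while $\|C\|\le\sqrt D$. We may take $\eta=1/k$. ∎

## 3 Analysis of the first-order perturbations

Perturbing the two mixing vectors of a source $x\otimes y\otimes w$ produces, to first order, the tensors $(x\otimes q+p\otimes y)\otimes w$. In this section we choose sources whose perturbations reach all symmetric tuples, but remain in a proper subspace of all tuples.

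Fix an odd integer $a\ge3$ and an integer $s\ge2a+1$. Let

$$W:=\mathbb C^s,\qquad V:=\Lambda^aW,\qquad M:=\dim V=\binom sa,\qquad M':=\binom{s-a-1}{a}.$$

We identify $V$ with $\mathbb C^M$ through the basis $e_I=e_{i_1}\wedge\dots\wedge e_{i_a}$, where $I=\{i_1<\dots<i_a\}$. Then $V\otimes V\otimes W$ is the space of $s$-tuples of $M\times M$ matrices, and $Gl(s)$ acts on all three factors. Consider the surjective equivariant maps

$$\begin{aligned}
\pi(x\otimes y\otimes w)&:=x\wedge y\wedge w\in\Lambda^{2a+1}W,\\
\pi_L(x\otimes y\otimes w)&:=(x\wedge w)\otimes y\in\Lambda^{a+1}W\otimes V,\\
\pi_R(x\otimes y\otimes w)&:=x\otimes(y\wedge w)\in V\otimes\Lambda^{a+1}W.
\end{aligned} \tag{7}$$

Denote their kernels by $\mathcal K$, $\mathcal L$ and $\mathcal R$, respectively. Since $a$ is odd, $x\wedge y=-y\wedge x$ for $x,y\in V$. Therefore *$\mathcal K$ contains every tuple of symmetric matrices*, although

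$$\dim\mathcal K=sM^2-\binom{s}{2a+1}. \tag{8}$$

Our sources will be translates of

$$x_0:=e_1\wedge\dots\wedge e_{a-1}\wedge e_a,\qquad y_0:=e_1\wedge\dots\wedge e_{a-1}\wedge e_{a+1},\qquad w_0:=e_1. \tag{9}$$

For each of the $M'$ subsets $I\subset\{a+2,\dots,s\}$ of size $a$, define the perturbations

$$\xi_I:=x_0\otimes e_I\otimes w_0,\qquad \zeta_I:=e_I\otimes y_0\otimes w_0.$$

As $x_0\wedge w_0=y_0\wedge w_0=0$, we have $\xi_I\in\mathcal L$ and $\zeta_I\in\mathcal R$.

**Lemma 4.** *We have $\mathcal L+\mathcal R=\mathcal K$. Moreover, for each $I$, the $Gl(s)$-orbit of $\xi_I$ spans $\mathcal L$, and the orbit of $\zeta_I$ spans $\mathcal R$.*

*Proof.* A linear functional on $V\otimes V\otimes W$ is a multilinear form

$$\phi(u_1,\dots,u_a;v_1,\dots,v_a;w)$$

on $W$ that is alternating in the $u_i$ and alternating in the $v_i$. It vanishes on $\mathcal L$ if and only if it factors through $\pi_L$, that is, if and only if it is alternating in $u_1,\dots,u_a,w$. Likewise, it vanishes on $\mathcal R$ if and only if it is alternating in $v_1,\dots,v_a,w$. The transpositions that involve the last argument generate all permutations. So $\phi$ vanishes on $\mathcal L+\mathcal R$ if and only if it is alternating in all $2a+1$ arguments. This means that it vanishes on $\mathcal K$, and the first claim follows.

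The orbit of $\xi_I$ lies in $\mathcal L$. It consists of the tensors

$$(u_1\wedge\dots\wedge u_a)\otimes(v_1\wedge\dots\wedge v_a)\otimes u_1$$

with linearly independent $u_1,\dots,u_a,v_1,\dots,v_a$. Suppose that $\phi$ vanishes on this orbit. By continuity, $\phi(u_1,\dots,u_a;v_1,\dots,v_a;u_1)=0$ for arbitrary vectors. Hence $\phi$ changes sign when $u_1$ and $w$ are exchanged. It is then alternating in $u_1,\dots,u_a,w$, and vanishes on $\mathcal L$. Thus the orbit spans $\mathcal L$. The proof for $\zeta_I$ is the same. ∎

Each source contributes about $2M$ directions. The next lemma shows that, for large $s$, generic translates of (9) fill $\mathcal K$ with almost no redundancy. Put

$$r_0:=\left\lceil\frac{sM^2-\binom{s}{2a+1}}{2M'}\right\rceil+2M'. \tag{10}$$

**Lemma 5.** *Let $(g_1,\dots,g_{r_0})\in Gl(s)^{r_0}$ be generic, and let $(x_t,y_t,w_t):=(g_tx_0,g_ty_0,g_tw_0)$. Then every $s$-tuple $T$ of symmetric $M\times M$ matrices can be written as*

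$$T=\sum_{t=1}^{r_0}(x_t\otimes q_t+p_t\otimes y_t)\otimes w_t,\qquad p_t,q_t\in V. \tag{11}$$

*If $T$ and the $g_t$ are real, then the $p_t$ and $q_t$ can be chosen real.*

*Proof.* Let $\mathcal E\subset\mathcal K$ be the span of all $\xi_I$ and $\zeta_I$. Consider the diagonal matrix in $Gl(s)$ whose entries are the first $s$ primes. The $2M'$ tensors $\xi_I,\zeta_I$ are eigenvectors of its action, and their eigenvalues are pairwise distinct by unique factorization. Hence $\dim\mathcal E=2M'$. Moreover, for every invariant subspace $\mathcal F\subset\mathcal K$, the intersection $\mathcal E\cap\mathcal F$ is spanned by those $\xi_I$ and $\zeta_I$ that belong to $\mathcal F$.

We verify (4) for $\rho=\lceil\dim\mathcal K/(2M')\rceil$. It is trivial for $\mathcal F=\mathcal K$, so let $\mathcal F$ be proper.

If $\mathcal F$ contains none of the $\xi_I,\zeta_I$, then $\dim(\mathcal E+\mathcal F)/\mathcal F=2M'$, and (4) holds by the choice of $\rho$.

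If $\mathcal F$ contains some $\xi_I$, then $\mathcal F\supset\mathcal L$ by Lemma 4. It contains no $\zeta_J$, since it would otherwise contain $\mathcal L+\mathcal R=\mathcal K$. So $\dim(\mathcal E+\mathcal F)/\mathcal F=M'$. The spaces $\mathcal L$ and $\mathcal R$ have equal dimensions and span $\mathcal K$, which gives

$$\dim\mathcal K/\mathcal F\le\dim\mathcal K/\mathcal L\le\tfrac12\dim\mathcal K\le\rho M'.$$

The case in which $\mathcal F$ contains some $\zeta_I$ is symmetric.

Lemma 1 and (8) now yield $g_1\mathcal E+\dots+g_{r_0}\mathcal E=\mathcal K$. Every element of $g_t\mathcal E$ has the form of the $t$-th summand in (11), and $T\in\mathcal K$. For real $T$ and $g_t$, take real parts in (11). ∎

## 4 Non-symmetric JD with fewer sources

The right-hand side of (11) is a derivative, so it is a limit of difference quotients. Used directly, this would double the number of sources. However, all groups of $s$ matrices can use the same unperturbed mixing vectors, and the unperturbed terms then need to be subtracted only once. This is Strassen's identity [16], applied to each source. The resulting construction is given in Algorithm 1.

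---

**Algorithm 1** *Non-Symmetric Approximation of Symmetric Matrices*

**Step 1:** Given $C\in\mathcal S$ and $\varepsilon>0$, choose an odd $a\ge3$ and $s\ge2a+1$ with $M=\binom sa\ge m$. Set $N=\lceil n/s\rceil$. Pad $C$ with zeros to $Ns$ matrices of size $M\times M$, and split them into $s$-tuples $T_1,\dots,T_N$.

**Step 2:** Draw real $s\times s$ matrices $g_1,\dots,g_{r_0}$ with independent standard Gaussian entries. Form $x_t,y_t,w_t$ as in Lemma 5.

**Step 3:** For $j=1,\dots,N$, solve the linear system (11) with $T=T_j$. Call the solution $p_{jt},q_{jt}$, and choose it real if $C$ is real.

**Step 4:** Let $w_{jt}\in\mathbb C^{Ns}$ be the vector with $w_t$ in its $j$-th block and zeros elsewhere. Form

$$C(\varepsilon):=\frac1\varepsilon\sum_{t=1}^{r_0}\bigg[\sum_{j=1}^N(x_t+\varepsilon p_{jt})\otimes(y_t+\varepsilon q_{jt})\otimes w_{jt}-x_t\otimes y_t\otimes\sum_{j=1}^Nw_{jt}\bigg], \tag{12}$$

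and delete the padded coordinates from all vectors.

---

**Theorem 1.** *Let $a\ge3$ be odd, $s\ge2a+1$ and $\binom sa\ge m$. Then every $C\in\mathcal S$ satisfies*

$$\underline r(C)\le\big(\lceil n/s\rceil+1\big)\,r_0,$$

*with $r_0$ as in (10). If $C$ is real, the approximating models can be chosen real.*

*Proof.* The $g_t$ are generic with probability one, so the systems in Step 3 are solvable by Lemma 5. Formula (12) has $(N+1)r_0$ sources. When it is expanded, the terms of order $1/\varepsilon$ cancel, and the terms of order one add up to $C$ by (11). Before the padded coordinates are deleted, we thus have

$$C(\varepsilon)=C+\varepsilon\sum_{j,t}p_{jt}\otimes q_{jt}\otimes w_{jt},$$

which tends to $C$ as $\varepsilon\to0$. ∎

Comparing this bound with Section 2 gives our main result.

**Theorem 2.** *Fix an odd $a\ge3$, and let $\tau:=(a!)^2/(2a+1)!$. Let $m\to\infty$ and $n=n(m)\gg m^{1/a}$. Then*

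$$\max_{C\in\mathcal S}\underline r(C)\le(1-\tau+o(1))\,\frac{mn}{2}. \tag{13}$$

*Assume in addition that $n\le\tau m/3$, and put $r:=\lfloor(1-\tau/3)\sigma\rfloor$. Then the following hold for all sufficiently large $m$ and for $\mathbb K\in\{\mathbb R,\mathbb C\}$.*

*(i) Every symmetric tuple over $\mathbb K$ lies in the closure of $\mathcal N_r(\mathbb K)$.*

*(ii) Almost every symmetric tuple over $\mathbb K$ satisfies*

$$\underline r(C)\le(1-\tau/3)\,\underline r_{\rm sym}(C).$$

*(iii) There is $\eta>0$, depending only on $a$, such that the random tuple of Lemma 3 satisfies*

$$\inf_{C'\in\mathcal N_r(\mathbb K)}\|C-C'\|=0\qquad\text{and}\qquad\inf_{C'\in\mathcal J_r(\mathbb K)}\|C-C'\|\ge\eta\,\|C\|$$

*with probability at least $1-2^{-\dim\mathcal S}$.*

*Proof.* Let $s$ be the least integer with $\binom sa\ge m$. Then $s\to\infty$ and $s=O(m^{1/a})=o(n)$. Furthermore,

$$1\le\frac Mm\le\frac{s}{s-a},\qquad\frac{M'}{M}\to1,\qquad\frac{1}{sM^2}\binom{s}{2a+1}\to\tau.$$

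By (10), $r_0=(1-\tau+o(1))\,sm/2$. Since $\lceil n/s\rceil+1=(1+o(1))\,n/s$, Theorem 1 gives (13), with real approximants for real data.

If $n\le\tau m/3$, then (6) yields $\sigma\ge(1-\tau/3)\,mn/2$. Hence $r\ge(1-2\tau/3)\,mn/2-1$, which exceeds the bound (13) for large $m$. This proves (i). Statement (ii) follows from (i) and Lemma 2. Finally,

$$r(m+n)\le\Big(1-\frac\tau3\Big)\frac{m+n}{m+n-1}\dim\mathcal S\le\Big(1-\frac\tau6\Big)\dim\mathcal S$$

for large $m$. So (iii) follows from (i) and Lemma 3. ∎

For $a=3$ we have $\tau=1/140$. For $n=\lfloor m^\gamma\rfloor$ with $0<\gamma<1$, any odd $a>1/\gamma$ can be used. For $n=\lfloor m/420\rfloor$, the two border ranks of a generic tuple differ by at least a constant multiple of $m^2$. This is the largest possible order, as both are at most $mn$.

Positive definite tuples form an open set, so (ii) holds for almost all sets of covariance matrices in these formats. The gap also occurs for data that follow the symmetric model exactly. By Lemma 2, a generic SJD model with $r'$ sources, where $r<r'\le\sigma$, is not a limit of smaller SJD models. By (i), it is a limit of NsJD models with $r$ sources.

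We next limit the size of the saving. Symmetrizing a non-symmetric source gives two symmetric ones, so $\underline r_{\rm sym}(C)\le2\,\underline r(C)$ for every $C\in\mathcal S$. For generic data, more is true.

**Theorem 3.** *For all $m\ge2$ and $n\ge1$, a generic $C\in\mathcal S$ satisfies*

$$\underline r(C)\ge\frac{nm(m+1)}{3m+2n-3}\ge\frac23\,\sigma. \tag{14}$$

*In particular, if $n\to\infty$ and $n\le m$, then $\underline r(C)\ge(\frac23-o(1))\,\underline r_{\rm sym}(C)$ for generic $C$.*

*Proof.* Let $r$ be the largest value of $\underline r$ on $\mathcal S$, so that $r\le mn$. A generic tuple attains it, because $\mathcal S\cap\overline{\mathcal N_{r-1}}$ is a proper algebraic subset of $\mathcal S$. The irreducible variety $X:=\overline{\mathcal N_r}$ contains $\mathcal S$ properly.

We use Whitney's theorem [19] that his condition (a) holds at general points of a subvariety. For the linear space $\mathcal S\subset X$, it provides a point $C\in\mathcal S$ with the following property. If smooth points of $X$ converge to $C$ and their tangent spaces converge, then the limit space contains $\mathcal S$.

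For generic parameters, $\sum_tx_t\otimes y_t\otimes w_t$ is a smooth point of $X$, and the $r$ tensors $x_t\otimes w_t$ are linearly independent. The tangent space at this point contains $x_t\otimes y\otimes w_t$ for all $t$ and all $y\in\mathbb C^m$. Such points are dense in $X$, so a sequence of them converges to $C$. After passing to a subsequence, their tangent spaces converge to a space $\mathcal T$, and the spans of the $x_t\otimes w_t$ converge to an $r$-dimensional space $\mathcal U\subset\mathbb C^m\otimes\mathbb C^n$. Let $\mathcal A$ be the tensor product of $\mathcal U$, placed in the first and third factors, with $\mathbb C^m$ in the second. Then

$$\mathcal S+\mathcal A\subset\mathcal T,\qquad\dim\mathcal A=rm,\qquad\dim\mathcal T\le r(2m+n-2). \tag{15}$$

It remains to bound $\dim(\mathcal A\cap\mathcal S)$. The bound we need also follows from Cartan's inequality for prolongations, but it has a short direct proof. Let $F$ exchange the first two tensor factors, and let $\Pi$ denote orthogonal projectors. Then $\Pi_{\mathcal S}=(I+F)/2$. The identity $\operatorname{tr}\big((A\otimes I_m\otimes B)F\big)=\operatorname{tr}A\,\operatorname{tr}B$ gives, by linearity, $\operatorname{tr}(\Pi_{\mathcal A}F)=\operatorname{tr}\Pi_{\mathcal U}=r$. The operator $\Pi_{\mathcal A}\Pi_{\mathcal S}\Pi_{\mathcal A}$ is positive semidefinite and fixes $\mathcal A\cap\mathcal S$ pointwise. Hence

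$$\dim(\mathcal A\cap\mathcal S)\le\operatorname{tr}(\Pi_{\mathcal A}\Pi_{\mathcal S})=\frac{r(m+1)}2.$$

Together with (15), this yields

$$r(2m+n-2)\ge\frac{nm(m+1)}2+\frac{r(m-1)}2,$$

which is the first inequality in (14). The second follows from $3m+2n-3\le3(m+n-1)$. The last claim follows from Lemma 2, since $m+n=o(\sigma)$ in the stated range. ∎

For a concrete instance of the gap, take $a=3$, $s=10^4$, $m=M=\binom{s}{3}$ and $n=10^7$. Then

$$\frac{1}{sM^2}\binom s7>0.0071,\qquad\frac M{M'}<1.0013,\qquad\frac{2M'+1}{sM/2}\le0.0004.$$

So $r_0<0.9946\,sm/2$, and Theorem 1 gives $\underline r(C)<0.996\,mn/2$ for every symmetric tuple. By Lemma 2, almost every one has $\underline r_{\rm sym}(C)>0.9999\,mn/2$. These sizes are far beyond those met in applications, and we do not know the smallest format with a generic gap.

Three further questions remain open. For $m^{1/3}\ll n\ll m$, we have located the generic ratio $\underline r/\underline r_{\rm sym}$ only between $2/3$ and $139/140$, up to $o(1)$. The construction does not cover a bounded number of matrices, nor fully symmetric tensors. Finally, the sources in (12) diverge as $\varepsilon\to0$, so it does not decide whether generic symmetric matrices also have shorter *exact* non-symmetric decompositions.
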